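# Greedy Active Hypothesis Testing: A Sharp Constant and an Undecidable Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Incomplete-Bayesian Adaptive Gradient (IBAG) policy of Cecchi and Hegde, which identifies a hypothesis from noisy binary answers. It reaches confidence $1-\delta$ after order $\log(1/\delta)$ samples, and we ask for the leading constant. When all actions have quality $\alpha$, IBAG coincides with soft-decision generalized binary search and with information-gain maximization. We show that its constant then exceeds Chernoff's optimal constant by a factor of at most $\frac{\alpha}{2\alpha-1}\log\frac{\alpha}{1-\alpha}$, for any number of hypotheses and actions. We also find the corresponding factor for unequal qualities, and the best factor available to any rule of the same form. For rational qualities these factors are sharp, and no algorithm can estimate the constant more precisely: it is undecidable whether IBAG is almost optimal on a given instance or loses almost the whole factor. On some instances the leading constant does not exist.

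## 1 Introduction

We study greedy action selection in active sequential hypothesis testing. A decision maker must find the true hypothesis among $J$ candidates. Each available action asks whether the truth lies in a given set, and returns an unreliable answer. In crowdsourcing, for example, an action is a worker with a field of expertise and a known lower bound on accuracy, called the quality.

Cecchi and Hegde [1] proposed the IBAG policy for this problem. It scores each action by its quality and by how evenly it splits the current belief, and samples an action with the highest score. They give upper and lower bounds of order $\log(1/\delta)$ on its sample size. The constant in their upper bound grows with $J$, and it is not compared with the optimal constant, which is the value of a linear program [2].

This leaves a basic question: what is the leading constant of IBAG? We show that it lies between the optimum and an explicit multiple of the optimum, where the multiple depends only on the qualities. We then show that its position inside this interval cannot be computed.

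### 1.1 Related work

Chernoff [2] identified the optimal constant and attained it by sampling from the solution of a zero-sum game. His separation assumption was relaxed in [3, 4]. Greedy rules avoid solving the game, but less is known about them.

Nowak [5] analyzes a randomized modification of soft-decision generalized binary search (Soft-GBS) on neighborly classes. His rate requires the update to understate the accuracy strictly, and it vanishes for the exact Bayesian update. Naghshvar, Javidi and Chaudhuri [6] bound the sample size of a related greedy rule through its one-step drift, and obtain optimality for sufficiently rich action sets. In general, one-step bounds lose an unbounded factor. If $n$ wrong hypotheses must be rejected one at a time, the drift can be of order $n^{-2}$, while the optimal constant is of order $n$. Chen et al. [7] compare the information gathered by the greedy and optimal policies, with a loss logarithmic in $J$.

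The closest work is by Kartik, Nayyar and Mitra. In [8] they propose playing a best response to the posterior in Chernoff's game, and find numerically that it is close to optimal. Our linear rule below agrees with this heuristic once the truth dominates the belief. In [9] they prove fixed-horizon optimality after raising the posterior to a power that tends to zero. We know of no earlier determination of the worst-case loss of any of the untempered rules.

Two ingredients of our proofs come from elsewhere. The factor $\log(1/r)/(1-r)$ is familiar from deterministic multiplicative weights [10]. Our upper bound reduces the noisy process to that setting. Counter machines [11] have been used to prove undecidability for queueing policies [12], and Turing completeness is known for replicator dynamics [13]. Our simulation must in addition survive noise, start from the uniform prior, and produce exactly the gap that the upper bound allows.

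**Our contribution.** First, we bound the loss of IBAG by a factor $\rho$ that is independent of the hypotheses and the principal sets (Theorem 1). Second, we show that an arbitrary counter program can steer the loss between $1$ and $\rho$ (Theorem 2). This gives sharpness, non-existence of the limit, and undecidability (Corollary 1). Third, we identify a score that trades quality against evenness optimally in the worst case (Corollary 2).

## 2 Model

There is a set $\mathcal J$ of $J\ge2$ hypotheses and a finite set $\mathcal W$ of actions. Action $w$ asks whether the true hypothesis $j^*$ lies in its *principal set* $\mathcal J_w$. Each answer is correct with probability $q_w$, independently of the past. The decision maker knows a *quality* $\alpha_w\in(1/2,1)$ with $\alpha_w\le q_w$. An instance, which includes the choice of $j^*$, is *exact* if $q_w=\alpha_w$ for all $w$.

**Assumption 1.** *Every two hypotheses are separated by some principal set.*

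The belief $\nu(0)$ is uniform. After an answer from $w$, the Incomplete-Bayesian update multiplies $\nu_j$ by $\alpha_w$ if $j$ agrees with the answer, multiplies it by $1-\alpha_w$ otherwise, and normalizes. We let this process run forever and define the sample size as
$$T_\delta=\min\{t:\max_j\nu_j(t)>1-\delta\}.$$

To a quality $\alpha$ we attach the quantities
$$\Delta=2\alpha-1,\quad b=\frac1r=\frac{\alpha}{1-\alpha},\quad \lambda=\log b,\quad D=\Delta\lambda,\quad L=\Delta(1-r).$$
They inherit any subscript or prime carried by $\alpha$.

Let $\nu_{-w}=\min\{\nu(\mathcal J_w),1-\nu(\mathcal J_w)\}$. An *index rule* samples an action maximizing $G(\nu_{-w},\Delta_w)$, where $G$ is strictly increasing in its first argument. We analyze two such rules, and assign to each a *slope* $a=a(\alpha)$.

- **IBAG** has $G(v,\Delta)=\dfrac{\Delta^2v^2}{1-\Delta^2(1-2v)^2}$ and $a=\dfrac{\Delta}{\sqrt{1-\Delta^2}}$. Ties may be broken in any way.
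- **The linear rule** has $G(v,\Delta)=Dv$ and $a=D$. Ties are broken in a fixed order.

When all qualities are equal, every index rule maximizes $\nu_{-w}$. This is Soft-GBS, and it also maximizes the mutual information between the hypothesis and the next answer.

We say that $w$ *covers* the set $S_w$ of hypotheses that it separates from $j^*$. Chernoff's constant is
$$K^*=\min\Big\{\sum_w\pi_w:\ \pi\ge0,\ \sum_{w:\,j\in S_w}\pi_wD_w\ge1\ \text{ for all } j\ne j^*\Big\}.\tag{1}$$
On exact instances, $(1+o(1))K^*\log(1/\delta)$ is the least expected sample size of tests whose error probabilities are all $O(\delta)$ [2, 3, 4]. We therefore study
$$R_\delta=\frac{\mathbb E[T_\delta]}{K^*\log(1/\delta)}.$$

## 3 The greedy rule near termination

### 3.1 Moves and loops

Give hypothesis $j$ the *weight* $z_j=\nu_j/\nu_{j^*}$. Write $z(S)=\sum_{j\in S}z_j$ and $Z=z(\mathcal J\setminus\{j^*\})$. A correct answer from $w$ multiplies the weights in $S_w$ by $r_w$, and a wrong answer multiplies them by $b_w$.

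The next two lemmas hold for both rules. They are proved in Section B.

**Lemma 1.** *Almost surely $Z(t)\to0$. The variables $T_\delta/\log(1/\delta)$, $\delta\le1/2$, are uniformly integrable.*

**Lemma 2.** *Suppose $w$ is selected at weights $z$. Let $\tilde z$ be obtained by multiplying the weights in $S_w$ by a factor greater than one, and suppose $\tilde Z\le1$. Then any action selected at $\tilde z$ has the same covered set and quality as $w$.*

Thus the rule responds to a wrong answer by repeating the question until that answer has been cancelled. From any time after which $Z$ stays at most $1$, the trajectory splits into two kinds of pieces:

- A *move* is a single correct answer. It multiplies the weights in $S_w$ by $r_w$.
- A *loop* starts with a wrong answer and ends when the starting weights are restored. It has equally many correct and wrong answers, all of one quality. During a loop, $Z$ is never below its starting value.

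### 3.2 An upper bound

For a finite set $\mathcal A$ of qualities, define
$$\rho=\rho(\mathcal A)=\max_{\alpha\in\mathcal A}\frac Da\cdot\max_{\alpha\in\mathcal A}\frac aL .\tag{2}$$
Note that $\rho>1$, since $D>L$. For a single quality, both rules give
$$\rho_0(\alpha)=\frac DL=\frac{\alpha}{2\alpha-1}\log\frac{\alpha}{1-\alpha}.$$

**Theorem 1.** *Under IBAG or the linear rule, every instance with qualities in $\mathcal A$ satisfies $\limsup_{\delta\to0}R_\delta\le\rho$. Exact instances also satisfy $\liminf_{\delta\to0}R_\delta\ge1$. Both bounds hold almost surely with $T_\delta$ in place of $\mathbb E[T_\delta]$.*

The proof is in Section A.2. After deleting the loops, we are left with a noiseless multiplicative-weights procedure for the program (1). The loops cost only a factor $1/\Delta_w$ in time.

## 4 Programming the greedy rule

### 4.1 A matching construction

A *counter program* has finitely many states, one of them initial, and finitely many counters, all initially zero. Each state carries an output bit and an instruction of one of two forms:

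- add one to counter $i$ and go to state $s'$;
- if counter $i$ is zero, go to $s'$; otherwise subtract one from it and go to $s''$.

The program runs forever, and each step outputs the bit of the state it leaves. Let $f(k)$ be the fraction of ones among the first $k$ outputs, with $f(0)=0$.

**Theorem 2.** *Fix IBAG or the linear rule, and a finite set $\mathcal A$ of rational qualities. From any counter program and rational $\varepsilon>0$ one can compute an exact instance, with qualities in $\mathcal A$, such that*
$$\limsup_{\delta\to0}\Big|R_\delta-1-(\rho-1)\,f\big(\lceil\lambda^{-1}\log(1/\delta)\rceil\big)\Big|\le\varepsilon .$$
*Here $\lambda$ belongs to a quality in $\mathcal A$ maximizing $D/a$.*

The proof occupies Sections A.3 to A.5, and we outline it here. Almost all samples are spent on a grid of wrong hypotheses. The grid can be rejected row by row, which is optimal, or column by column, which takes about $\rho$ times longer. The column weights are staggered so that some column looks slightly better than the rows whenever the rows are level.

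A small extra weight attached to the first row can reverse this preference and set off a full round of rows. A separate group of hypotheses executes the program, and suppresses the extra weight at each step that outputs $1$. Finally, a large group of hypotheses keeps the rule occupied until $j^*$ dominates the belief. After that, noise is unlikely to disturb the computation.

### 4.2 Consequences

**Corollary 1.** *In the setting of Theorem 2, let $0<\varepsilon<(\rho-1)/2$. Among exact instances with qualities in $\mathcal A$:*

1. *some instance has $\liminf R_\delta\ge\rho-\varepsilon$;*
2. *some instance has both $\liminf R_\delta\le1+\varepsilon$ and $\limsup R_\delta\ge\rho-\varepsilon$;*
3. *no algorithm distinguishes those with $\limsup R_\delta\le1+\varepsilon$ from those with $\liminf R_\delta\ge\rho-\varepsilon$.*

*Proof.* For the first part, always output $1$.

For the second, set a counter to $2$ and square it repeatedly, using a subroutine that takes $\Theta(c^2)$ steps on value $c$. Alternate between two copies of the subroutine, one outputting zeros and one outputting ones. Each call is asymptotically longer than all earlier calls together, by an unbounded factor. Hence $\liminf f=0$ and $\limsup f=1$.

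For the third, halting of counter machines started from zero is undecidable [11]. Give every working state the bit $1$, and replace the halting state by an incrementing self-loop with bit $0$. Then $f\to0$ if the machine halts, and $f\to1$ otherwise. ∎

So the linear program (1) locates $\limsup\mathbb E[T_\delta]/\log(1/\delta)$ within a factor $\rho$, and no algorithm locates it within any smaller factor.

## 5 Comparison of selection rules

**The best index.** Define the *price* of a rule as the supremum of $\limsup R_\delta$ over exact instances with qualities in $\mathcal A$.

**Corollary 2.** *Let $\mathcal A$ be a finite set of rational qualities. The price of IBAG is*
$$\max_{\alpha\in\mathcal A}\lambda\sqrt{\alpha(1-\alpha)}\ \cdot\ \max_{\alpha\in\mathcal A}\frac{\sqrt b}{\Delta}.$$
*The least price of an index rule is $\rho_0(\max\mathcal A)$, and the linear rule attains it.*

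*Proof.* By Theorem 1 and Corollary 1, the prices of our two rules are given by (2). Substitute the slopes, noting that $\rho_0=\lambda/(1-e^{-\lambda})$ is increasing. On instances that use only the quality $\max\mathcal A$, every index rule is IBAG with some tie-breaking. Its price is therefore at least $\rho_0(\max\mathcal A)$. ∎

| Qualities | Price of IBAG | Price of the linear rule |
|---|---|---|
| 0.55 | 1.10 | 1.10 |
| 0.8 | 1.85 | 1.85 |
| 0.99 | 4.64 | 4.64 |
| 0.55, 0.75, 0.8 | 6.13 | 1.85 |

The last row uses the qualities from the third comparison scenario of [1]. When all actions are weak, the price of IBAG is approximately $\max\Delta/\min\Delta$, while that of the linear rule is close to $1$.

**The effect of caution.** Suppose every action has accuracy $q<1$ under every hypothesis, and IBAG is run with a common quality $\alpha\le q$. Put $\lambda_q=\log\frac q{1-q}$. Then $z_j^{\lambda_q/\lambda}$ is a martingale, so the error probability is $O(\delta')$ with $\delta'=\delta^{\lambda_q/\lambda}$.

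Using the true drift $2q-1$ in Section A.2 multiplies the upper bound by $\Delta/(2q-1)$. The expected sample size is thus at most $(\rho_0(\alpha)+o(1))K_q^*\log(1/\delta')$, where $K_q^*$ is Chernoff's constant for accuracy $q$. At a given error level, understating the accuracy therefore improves the worst-case guarantee. This agrees with the use of tempering in [9].

## 6 Discussion and conclusion

The worst-case asymptotic loss of IBAG depends only on the qualities and has the closed form (2). Within that factor, its behavior cannot be predicted from the instance. This is already true for exact Bayesian information-gain maximization with a single noise level.

Our results concern $\delta\to0$ with the instance fixed, and the instances of Theorem 2 are large. The upper bound holds for each true hypothesis, and hence on average over hypotheses. The matching construction is for one true hypothesis. We have not determined the price under a uniform average, or under asymmetric noise.

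# Supplementary material

## A Extended proofs

### A.1 Additional notation

Let $\mu_w=\min\{z(S_w),\,1+Z-z(S_w)\}$ be the weight of the lighter side of $w$. Then $\nu_{-w}=\mu_w/(1+Z)\le\min\{1/2,Z\}$, and $\mu_w=z(S_w)$ when $Z\le1$. For IBAG,
$$\frac1{G(v,\Delta)}+4=\frac1{a^2v^2}+\frac4v,\qquad\text{so}\qquad \frac{av}{\sqrt{1+4a^2v}}\le\sqrt{G(v,\Delta)}\le av.\tag{3}$$
Under either rule, the selected action $w$ therefore compares with every action $w'$ as follows.

- **(S1)** $\mu_w\ge c_0\mu_{w'}$, for a constant $c_0\in(0,1]$ depending only on $\mathcal A$.
- **(S2)** $\mu_w\ge\mu_{w'}$ if the two actions have the same quality.
- **(S3)** For each $\eta>0$ there is $Z_\eta\in(0,1]$, depending only on $\eta$ and $\mathcal A$, such that $Z\le Z_\eta$ implies $(1+\eta)a_wz(S_w)\ge a_{w'}z(S_{w'})$.

Since $q_wr_w+(1-q_w)b_w\le1$, every $z_j$ is a nonnegative supermartingale, and so is $Z$. We use Ville's inequality: after a stopping time, such a process ever grows by a factor $x$ with conditional probability at most $1/x$.

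Let $N_w(t)$ count the samples of $w$ up to time $t$. Let $M_w(t)$ be the number of correct answers among them minus the number of wrong ones. By the strong law for martingales with bounded increments,
$$M_w(t)=(2q_w-1)N_w(t)+o(t)\quad\text{a.s.}\tag{4}$$

By Lemma 1, $\inf_t\nu_{j^*}(t)>0$ almost surely. Hence, almost surely for all small $\delta$, $T_\delta$ is the first time at which $Z<\delta/(1-\delta)$. In particular, $T_\delta\to\infty$, the time $T_\delta$ is eventually the end of a move, and
$$\log(1/Z(T_\delta))=\log(1/\delta)+O(1).\tag{5}$$

### A.2 Proof of Theorem 1

Let $\pi$ solve (1), and put $\tau=K^*\max_{\mathcal A}(D/a)$. For all weights,
$$Z\le\sum_w\pi_wD_w\,z(S_w)\le\tau\max_w a_wz(S_w).$$
Fix $\eta>0$ and a trajectory on which $Z\to0$ and (4) holds. Choose $t_0$ such that $Z(t)\le Z_\eta$ for all $t\ge t_0$. By (S3), each later move by an action $w$ multiplies $Z$ by
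$$1-(1-r_w)\frac{z(S_w)}Z\le\exp\Big(-\frac{1-r_w}{(1+\eta)\tau a_w}\Big).$$
A loop leaves $Z$ unchanged, and contributes zero to the left side below. With (5), this gives
$$\sum_w\frac{1-r_w}{a_w}\big(M_w(T_\delta)-M_w(t_0)\big)\le(1+\eta)\tau\log(1/\delta)+O(1).$$
By (4) and $2q_w-1\ge\Delta_w$, the left side is at least $T_\delta\big(\min_{\mathcal A}(L/a)-o(1)\big)$. Letting $\eta\to0$ proves the almost sure upper bound.

On an exact instance, (4) and (5) give, for each $j\ne j^*$,
$$\sum_{w:\,j\in S_w}D_wN_w(T_\delta)=\log\frac1{z_j(T_\delta)}+o(T_\delta)\ge\log(1/\delta)-o(T_\delta).$$
Thus $T_\delta\ge K^*(\log(1/\delta)-o(T_\delta))$ by (1). Uniform integrability transfers both bounds to expectations. ∎

### A.3 A noiseless construction

From now on, $\alpha\in\mathcal A$ maximizes $D/a$ and $\alpha'\in\mathcal A$ maximizes $a/L$. For the linear rule we take $\alpha=\alpha'$. In both cases $a/a'$ is algebraic.

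We first build a *core*. It consists of finitely many *particles*, with positive rational weights $\zeta$, and of actions that cover sets of particles. A move by $w$ multiplies the weights in $S_w$ by $r_w$. An infinite sequence of moves is *$\eta$-greedy* if each selected action $w$ satisfies:

- **(G1)** $\zeta(S_w)\ge\zeta(S_{w'})$ for all core actions $w'$ of the same quality;
- **(G2)** $(1+\eta)a_w\zeta(S_w)\ge a_{w'}\zeta(S_{w'})$ for all core actions $w'$.

The core has three disjoint blocks, called the machine, the grid and the crowd. It has one further particle, the *booster*, whose weight we denote by $\beta$. Column actions have quality $\alpha'$, and all other actions have quality $\alpha$.

**The machine.** Let the program have $d$ counters. An incrementing state has one outgoing transition. A testing state has two, of types zero and decrement. The particles are:

- two clocks $\mathsf A_1,\mathsf A_2$;
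- a particle $\mathsf P_s$ for each state $s$;
- a particle $\mathsf Q_e$ for each transition $e$;
- registers $\mathsf R_0,\dots,\mathsf R_d$.

Each transition $e:s\to s'$ on counter $i$ has two actions. The action $F_e$ covers $\mathsf A_1$, $\mathsf P_s$, and all $\mathsf Q_{e'}$ with $e'\ne e$. The action $E_e$ covers $\mathsf A_2$, $\mathsf Q_e$, and all $\mathsf P_{s''}$ with $s''\ne s'$. It also covers the booster if $s$ has output bit $1$. In addition, they cover the following registers.

| Type of $e$ | $F_e$ | $E_e$ |
|---|---|---|
| increment | $\mathsf R_i$ | all registers |
| zero | $\mathsf R_i$ | all except $\mathsf R_i$ |
| decrement | $\mathsf R_0$ | all except $\mathsf R_0$ and $\mathsf R_i$ |

Put $\phi=(1+b)/2\in(1,b)$, and choose a rational $h>0$ with $(d+2)bh<1-r$. Let $H_0$ be $1$ plus $b$ times the total number of states and transitions. Choose a rational $H$ with $(1-r\phi)H>H_0$. This also gives $(\phi-1)H>H_0$. Put $H_1=2bH+H_0$.

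After $k$ program steps, state $s$ with counter values $\gamma_1,\dots,\gamma_d$ is encoded by $r^k$ times the weights
$$\mathsf A_1:\phi H,\quad \mathsf A_2:H,\quad \mathsf P_s:b,\quad \text{all other }\mathsf P,\mathsf Q:1,\quad \mathsf R_0:h,\quad \mathsf R_i:\phi hr^{\gamma_i}.\tag{6}$$
The machine starts in the encoding of the initial configuration.

**The grid.** There are particles $(i,l)$ for $i\le n$ and $l\le n'$, with one action covering each row and one covering each column. The action of row $1$ also covers the booster. Grid weights always have the product form $x_iy_l$, and initially $x_i=1$.

First consider the column factors $y_l=(r')^{(l-1)/n'}$. The heaviest column holds the share
$$p=\frac{1-(r')^{1/n'}}{1-r'}$$
of the grid weight. A move on this column only rotates and rescales the column factors. As $n'\to\infty$,
$$\frac a{a'p}=\sigma\Big(n'+\frac{\lambda'}2\Big)+o(1),\qquad \sigma=\frac{a(1-r')}{a'\lambda'}.$$
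By the Hermite–Lindemann theorem, $\lambda'$ is transcendental, so $\sigma$ is irrational. Its multiples are dense modulo one. Hence there are arbitrarily large pairs $n,n'$ with
$$n-1+r<\frac a{a'p}<n.\tag{7}$$
Along these pairs $n/n'\to\sigma$, and therefore
$$\frac{n'/D'}{n/D}\longrightarrow\frac Da\cdot\frac{a'}{L'}=\rho.\tag{8}$$

Take such a pair with $n\ge1+b'(1+H_1/h)$. Replace the $y_l$ by nearby rationals so that $y_1>\dots>y_{n'}>r'y_1$, and so that (7) holds for each of the finitely many shares $p$ that occur when the columns are covered in cyclic order. Then choose a rational $\eta\in(0,1)$ such that all these shares satisfy
$$(1+\eta)^2\frac an\le a'p,\qquad (1+\eta)a'p<\frac a{n-1+r}.\tag{9}$$
Write $X=\max_ix_i$, $Y=\sum_ly_l$ and $u=\beta/(x_1Y)$. The initial booster weight is set so that $u=1/n$.

**The crowd.** This is a single particle, of arbitrary positive initial weight, with one action that covers it alone.

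Let $\Sigma$ be the total weight of all particles, and let $W_0$ be the number of core actions. Every particle is covered by some core action.

**Proposition 1.** *In any $\eta$-greedy sequence, let $k$ be the number of moves so far made by the actions $E_e$. Then $k\to\infty$, $\log(1/\Sigma)=\lambda k+O(1)$, and*
$$\sum_{\text{moves so far}}\frac1{\Delta_w}=\lambda k\Big(\frac{3+n(1-f(k))}{D}+\frac{n'f(k)}{D'}\Big)+O(1).$$
*The implied constants may depend on the core and its initial weights.*

*Proof.* *Step 1: the grid.* We show by induction that
$$x_i\in\{X,rX\}\ \text{ for all } i,\qquad u\le\frac{b'}{n-1}.\tag{10}$$
Note that $b'/(n-1)<h<1-r$.

By (G1), a row move uses a row with $x_i=X$. The booster cannot change this, because $r(1+u)<1$. Row moves therefore preserve the first claim, and they leave $u$ unchanged. Machine moves can only decrease $u$.

By (G1), columns are used in cyclic order. By (G2) and (9), a column move requires every row action to have weight below $Y\sum_ix_i/(n-1+r)$. If the $x_i$ are not all equal, then $\sum_ix_i\le(n-1+r)X$ and this is impossible. So they are all equal, and row $1$ gives $1+u<n/(n-1+r)$, whence $u<1/(n-1)$. The move increases $u$ by a factor of at most $b'$. This proves (10).

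Rows are thus used in rounds, once each per round. The booster makes row $1$ the first of every round. When row $1$ is used, (G2) and (9) give $(1+\eta)a(1+u)\ge a'pn\ge(1+\eta)^2a$. Hence
$$u\ge\eta\quad\text{whenever row 1 is used.}\tag{11}$$

*Step 2: the machine.* We show that the machine moves alternate between $F_e$ and $E_e$, following the transitions of the program. Suppose (6) holds after $k$ steps. Throughout the next step the machine particles weigh at most $H_1r^k$.

Whenever a machine action is selected, (G1) gives $XY\le H_1r^k+\beta$, and (10) gives $XY\ge\beta(n-1)/b'$. Hence $\beta\le hr^k$ at that moment. In units of $r^k$, the registers and booster together then weigh less than $1-r$. Together with the particles $\mathsf P$ and $\mathsf Q$, they weigh at most $H_0$.

Since $\phi H>H+H_0$, the next machine move is some $F_e$. All these actions cover the same weight of $\mathsf Q$ particles. Those leaving the current state $s$ have an advantage $b-1>1-r$ on the $\mathsf P$ particles, which the registers cannot offset. If two transitions leave $s$, the zero transition wins exactly when $\phi r^{\gamma_i}>1$, that is, when $\gamma_i=0$. There is never a tie. So $e$ is the correct transition.

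After this move, $\mathsf A_1$ has weight $r\phi H<H-H_0$, so the next machine move is some $E_{e'}$. All $\mathsf P$ particles now have weight $1$. The particle $\mathsf Q_e$ has weight $1$, and the other $\mathsf Q$ particles have weight $r$. The resulting advantage $1-r$ forces $e'=e$.

After both moves, the clocks and the particles $\mathsf P,\mathsf Q$ are as in (6) for state $s'$ at step $k+1$. Each register has been covered once, except that $\mathsf R_i$ has been covered twice for an increment and not at all for a decrement. So (6) holds again.

*Step 3: the blocks stay comparable.* By (G2), each selected action has weight at least $c_1\Sigma$, for a constant $c_1>0$. Thus $\Sigma\to0$. By Steps 1 and 2, the booster accounts for at most half of the selected weight, and the rest lies in one block.

A block therefore changes only when it weighs at least $c_1\Sigma/2$, and it then keeps at least the fraction $\min(r,r')$ of its weight. Since $\Sigma$ decreases, each block always has weight within a constant factor of $\Sigma$.

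The machine has weight $\Theta(r^k)$. This gives $k\to\infty$ and $\log(1/\Sigma)=\lambda k+O(1)$. It also shows that the crowd has had $k+O(1)$ moves, and that the numbers of row and column moves satisfy
$$\frac{\lambda N_{\rm row}}n+\frac{\lambda'N_{\rm col}}{n'}=\lambda k+O(1).\tag{12}$$

*Step 4: counting the moves.* The machine has covered the booster $kf(k)$ times, so
$$\log u=\frac{\lambda'N_{\rm col}}{n'}-\lambda kf(k)+O(1).\tag{13}$$
By (10), $\log u$ is bounded above.

For a lower bound, go back to the last use of row $1$, or to the start if there was none. At that time $u\ge\min(\eta,1/n)$ by (11). Since then, $N_{\rm row}$ has grown by at most $n$. By (12), $\lambda'N_{\rm col}/n'$ has therefore grown as much as $\lambda k$, up to $O(1)$. As $kf(k)$ grows no faster than $k$, (13) shows that $\log u$ is bounded below.

Equations (12) and (13) now give
$$N_{\rm col}=\frac{n'\lambda}{\lambda'}kf(k)+O(1),\qquad N_{\rm row}=nk(1-f(k))+O(1).$$
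The machine and the crowd account for a further $3k+O(1)$ moves. ∎

### A.4 Starting from the uniform prior

Scale the initial weights of the particles other than the crowd so that they are integers, and let $\Sigma_0$ be their sum. Give the crowd a large integer weight $C$. Fix an integer $m\ge\max\{n,\,bW_0/c_0\}$.

The hypotheses are $j^*$ and $m$ copies of the core. In each copy, a particle is represented by as many hypotheses as its initial weight. There are three kinds of actions:

- each core action covers its particles in all copies;
- for each $g\le m$, a *copy action* of quality $\alpha$ covers all of copy $g$;
- for each $j\ne j^*$, a *singleton action* of quality $\alpha$ covers $\{j\}$.

The principal sets are these covered sets, and the instance is exact. The singletons ensure Assumption 1.

Let $\xi_g$ be the product of the factors applied by copy action $g$, and put $\Xi=\sum_g\xi_g$. Let $\zeta$ record the initial particle weights multiplied by the factors from core actions. Until a singleton is sampled, particle $\omega$ of copy $g$ has weight $\xi_g\zeta_\omega$, shared equally among its hypotheses. In particular, $Z=\Xi\Sigma$.

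**Proposition 2.** *With probability $1-O(C^{-1/6})$, no singleton is ever sampled, and there is a time $t_2$ such that no machine or grid action is sampled before $t_2$ and $Z(t)\le Z_\eta$ for all $t\ge t_2$.*

*Proof.* All constants below are computable and independent of $C$.

*Stage 1.* Let $t_1$ be the first time at which $\Xi\le C^{-1/3}$. Call the copies *balanced* if $\max\xi\le\sqrt C\min\xi$. Suppose that $t<t_1$, the copies are balanced, and only copy actions have been sampled.

Each side of a copy action contains a copy of the crowd, so that action has $\mu_w\ge C\min\xi\ge\sqrt C\,\Xi/m$. Every other action has a side that avoids the crowd or is a single hypothesis. Such an action has
$$\mu_w\le1+\Sigma_0\Xi\le(C^{1/3}+\Sigma_0)\Xi.$$
For large $C$, (S1) forces a copy action. If $\xi_g>\xi_{g'}$, both sides of action $g$ outweigh copy $g'$. So (S2) forces a copy with maximal $\xi_g$.

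Until $t_1$ is reached or balance is lost, the trajectory therefore consists of moves and loops of copy actions. At the start and after each move, all $\xi_g$ are within a factor $b$ of one another. There are $O(\log C)$ moves before $t_1$.

To lose balance, $\Xi$ must grow by a factor of at least $\sqrt C/(mb)$ from its value at the start or after the latest move. Since $\Xi$ is a nonnegative martingale, the probability of this is $O(C^{-1/2}\log C)$. Otherwise, because $Z\to0$, the time $t_1$ is reached using copy actions only.

*Stage 2.* At $t_1$, the martingales $\Xi(t)$ and $\xi_g(t)\zeta_\omega(t)/\zeta_\omega(0)$ are all at most $C^{-1/3}$. Their number does not depend on $C$. With probability $1-O(C^{-1/6})$, they stay below $C^{-1/6}$ forever. Assume that they do.

A first singleton $\{j\}$ would be selected at a time when $z_j<1$. Both sides of the copy action covering $j$ would then outweigh $j$, contrary to (S2). So no singleton is sampled.

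Let $t_2$ be the first time from $t_1$ on at which $Z\le2\Sigma_0C^{-1/6}/c_0$. It is finite by Lemma 1. When a machine or grid action is first selected, comparison with the crowd action in (S1) gives
$$c_0\min\{\zeta_{\rm crowd}\Xi,\,1\}\le\Sigma_0\Xi.$$
For large $C$ the right side is less than $c_0$. Hence $\zeta_{\rm crowd}\le\Sigma_0/c_0$, and so $Z\le2\Sigma_0\Xi/c_0$. This cannot happen before $t_2$.

Finally, by Ville's inequality, $Z$ exceeds $Z_\eta$ after $t_2$ with probability $O(C^{-1/6})$. ∎

### A.5 Proof of Theorem 2

*The sample size.* Work on the event of Proposition 2. From $t_2$ on, the trajectory consists of moves and loops.

Some core action always has weight at least $Z/W_0$. By (S1), a move on copy $g$ therefore requires
$$\xi_g\ge c_0\Xi/W_0\ge b\min\xi.$$
Such a move does not decrease $\min\xi$, so only finitely many copy moves occur.

The remaining moves are core moves, and there are infinitely many because $Z\to0$. For core actions $z(S_w)=\Xi\,\zeta(S_w)$. By (S2) and (S3), these moves form an $\eta$-greedy sequence. It starts from the prescribed weights, up to a common scale, with some positive crowd weight.

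Apply Proposition 1 at time $T_\delta$. By (5), $\lambda k=\log(1/\delta)+O(1)$. By (4), the sum of $1/\Delta_w$ over all moves is
$$\sum_w\frac{M_w(T_\delta)-M_w(t_2)}{\Delta_w}=(1+o(1))T_\delta.$$
Put $f_\delta=f(\lceil\lambda^{-1}\log(1/\delta)\rceil)$. Since $f(k+O(1))=f(k)+o(1)$, almost surely on our event,
$$\frac{T_\delta}{\log(1/\delta)}=\frac{3+n(1-f_\delta)}D+\frac{n'f_\delta}{D'}+o(1).\tag{14}$$

*The benchmark.* Let $W_1$ be the number of machine actions, which depends only on the program. Taking $\pi_w=1/D$ for the row, machine and crowd actions shows that $K^*\le(n+W_1+1)/D$.

For a lower bound, choose one hypothesis from each grid cell in each copy, and average their constraints in (1). A row covers the fraction $1/n$ of these hypotheses, and a column covers $1/n'$. Every other action covers at most $1/m\le1/n$. For large $n$, (8) and $\rho>1$ give $D'/n'\le D/n$. Hence $K^*\ge n/D$.

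*Conclusion.* By (8) and these bounds, we can choose $n,n'$ so large that (14) implies
$$\limsup_{\delta\to0}\Big|\frac{T_\delta}{K^*\log(1/\delta)}-1-(\rho-1)f_\delta\Big|\le\frac\varepsilon2$$
almost surely on the event of Proposition 2. Off that event, the same upper limit is almost surely at most $\rho$, by Theorem 1. Choose $C$ last, so that the failure probability is at most $\varepsilon/(2\rho)$. Uniform integrability and the reverse Fatou lemma give the stated bound on $R_\delta$.

Every parameter is either explicit or can be found by searching for integers or rationals that satisfy strict inequalities between computable numbers. So the instance is computable from the program and $\varepsilon$. ∎

## B Proofs of the technical lemmas

*Proof of Lemma 1.* For $x\in(0,1]$, let $V_x$ be the number of times $t\ge0$ at which $Z(t)\ge x$. At such a time, some wrong hypothesis has weight at least $x/J$. An action separating it from $j^*$ has $\mu\ge x/J$. By (S1), the selected action then covers some $j$ with $z_j\ge c_0x/J^2$. Charge this time to $j$.

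Let $n_j(t)$ count the samples up to time $t$ whose action covers $j$. Put $\theta=\max_w2\sqrt{\alpha_w(1-\alpha_w)}<1$. Since $q_w\sqrt{r_w}+(1-q_w)\sqrt{b_w}\le\theta$, the process $\theta^{-n_j(t)}\sqrt{z_j(t)}$ is a nonnegative supermartingale starting at $1$.

If $V_x>J\ell$ for an integer $\ell$, some $j$ is charged at a time when $n_j(t)\ge\ell$. Ville's inequality and a union bound give
$$\mathbb P(V_x>J\ell)\le\frac{J^2\theta^\ell}{\sqrt{c_0x}}.$$
Thus each $V_x$ is almost surely finite, and $Z\to0$. Also $T_\delta\le V_\delta$, and the tail bound gives $\mathbb E[V_\delta^2]=O(\log^2(1/\delta))$ for $\delta\le1/2$. This proves uniform integrability. ∎

*Proof of Lemma 2.* At both states, $\nu_{-w'}=\nu(S_{w'})$ for every action $w'$. In passing from $z$ to $\tilde z$, the beliefs in $S_w$ are multiplied by some $\kappa>1$, and all other beliefs decrease.

Under the linear rule, the index of $w$ is multiplied by $\kappa$, and every other index by at most $\kappa$. So $w$ remains a maximizer and no new maximizer appears. The fixed order selects $w$ again.

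Under IBAG, compare $w$ with any $w'$ whose covered set is nonempty. Put $v=\nu(S_w)$ and $v'=\nu(S_{w'})$, so that
$$\tilde v=\kappa v,\qquad \tilde v'\le v'+(\kappa-1)\min(v,v').$$
Let $A=(a_wv)^{-2}$ and $B=4/v$, and define $A',B'$ in the same way for $w'$. By (3), the rule minimizes $A+B$, so $A+B\le A'+B'$. The new value for $w$ is $A/\kappa^2+B/\kappa$.

*Case $v'\le v$.* Here $B\le B'$, so
$$\frac A{\kappa^2}+\frac B\kappa=\frac{A+B}{\kappa^2}+\Big(\frac1\kappa-\frac1{\kappa^2}\Big)B\le\frac{A'}{\kappa^2}+\frac{B'}\kappa.$$
The right side is at most the new value for $w'$. Equality throughout forces $v'=v$, $a_{w'}=a_w$ and $\tilde v'=\kappa v'$. The last condition gives $S_{w'}\subseteq S_w$. Hence the two actions have the same covered set and quality.

*Case $v'>v$.* Put $s=v/v'<1$ and $\kappa'=1+s(\kappa-1)<\kappa$. Then $\tilde v'\le\kappa'v'$, $B'=sB$ and $A'\ge A+(1-s)B$. The new value for $w'$ is therefore at least
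$$\frac A{\kappa'^2}+B\,\frac{1-s+s\kappa'}{\kappa'^2}.$$
This strictly exceeds $A/\kappa^2+B/\kappa$, because
$$\kappa(1-s+s\kappa')-\kappa'^2=(\kappa-1)(1-s)^2>0.$$
So $w'$ is not selected. ∎
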